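# Binary Wishart Matrices with No Eigenvalue above the Mean: Counting Partial Hadamard Matrices of Almost Linear Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $M\times N$ matrix of independent fair signs. No eigenvalue of $W=X^TX$ exceeds the mean eigenvalue precisely when $X$ is a partial Hadamard matrix. We determine the probability of this event up to a factor $1+O(N/M)$, for $M$ divisible by $4$ and $N\le M^{1-\varepsilon}$, with any fixed $\varepsilon>0$. The answer is $2^{(N-1)^2}(2\pi M)^{-N(N-1)/4}\exp[-N^2\Phi(c)+N\Psi(c)]$, where $c=N/M$ and $\Phi,\Psi$ are elementary functions. The enumerations in the literature require $M$ to be at least of order $N^3$. Our range has the best possible exponent, since the formula fails for $M\le\frac15N\log_2N$. We also show that, in the same range, almost all partial Hadamard matrices have asymptotically the same number of extensions by one column.

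## I. Introduction

Suppose that $M$ individuals each answer $N$ yes-or-no questions, and record the answers in an $M\times N$ matrix $X$ with entries $\pm1$. Principal component analysis looks for structure in such data through the top eigenvalues of $W=X^TX$. It has nothing to find if the largest eigenvalue $\lambda_{\max}$ does not rise above the mean eigenvalue. How often does this happen for purely random data?

For Gaussian entries the question was answered by Vivo, Majumdar and Bohigas [1], building on work of Dean and Majumdar [2]. At fixed $c=N/M$ the probability decays as $\exp[-\theta(c)N^2]$, with an explicit $\theta$. Their Coulomb gas calculation starts from the joint law of the eigenvalues, which is not available for signs. Moreover, signs need not imitate Gaussians on this scale; see [3] for a recent discussion of Wigner matrices.

For signs the event has a combinatorial meaning. Every diagonal entry of $W$ equals $M$, so the mean eigenvalue is exactly $M$, and $\lambda_{\max}\le M$ forces $W=MI$. The columns of $X$ are then orthogonal: $X$ is a *partial Hadamard matrix*. For $N\ge3$ this requires $4\mid M$. Write

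$$p_N={\rm Prob}[\lambda_{\max}\le M].$$

There are $2^{MN}p_N$ partial Hadamard matrices, and $2^{M(N-1)}p_N$ binary orthogonal arrays of strength two with $M$ ordered runs and $N-1$ factors. The Hadamard conjecture asserts that $p_M>0$ whenever $4\mid M$.

De Launey and Levin [4] proved that

$$p_N\sim 2^{(N-1)^2}(2\pi M)^{-N(N-1)/4}\tag{1}$$

when $M\ge N^{12+\varepsilon}$. Canfield extended this to $M\gg N^4$. Davis [5] reached $M\gg N^3$ and found the first correction when $M/N^3$ is a large constant. The general method of Kuperberg, Lovett and Peled [6] also counts orthogonal arrays when $M$ is a large power of $N$. For nearly square matrices, upper bounds were obtained by Ferber, Jain and Zhao [7].

Our main result lowers the exponent $3$ to any number larger than $1$.

**Theorem 1.** *Fix $0<\varepsilon<1$ and let $M\to\infty$ through multiples of $4$. Uniformly for $1\le N\le M^{1-\varepsilon}$, with $c=N/M$,*

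$$p_N=2^{(N-1)^2}(2\pi M)^{-N(N-1)/4}\exp\big[-N^2\Phi(c)+N\Psi(c)+O(c)\big],\tag{2}$$

*where*

$$\Phi(c)=\frac38-\frac1{4c}-\frac{(1-c)^2}{4c^2}\log(1-c)=\frac c{12}+\frac{c^2}{48}+\cdots,$$

$$\Psi(c)=-\frac34-\frac{3-c}{4c}\log(1-c)=\frac c8+\frac{c^2}8+\cdots.$$

More and more terms of both series matter as $\varepsilon$ decreases. The formula cannot hold for $N<M\le\frac15N\log_2N$, where it would make the integer $2^{MN}p_N$ positive and smaller than one.

The proof also describes a typical member of the constrained ensemble. Put $q_0=1$ and

$$q_k=2^{2k-1}(2\pi eM)^{-k/2}(1-k/M)^{-(M-k)/2}\qquad(k\ge1).$$

**Theorem 2.** *Let $M$ be a large multiple of $4$ and $1\le k\le M^{1-\varepsilon}$. For all but a fraction $\exp(-M^{1-\varepsilon/4})$ of the $M\times k$ partial Hadamard matrices, the number of sign vectors orthogonal to all the columns is $2^Mq_k\,[1+O(M^{-\varepsilon/20})]$.*

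The approach of [4,5] writes $p_N$ as one Fourier integral in $N(N-1)/2$ variables. Below the cubic range that integral has cancellations of size about $\exp(-N^3/12M)$. We add one column at a time instead, as in [7] and in the enumeration of Latin rectangles by Godsil and McKay [8]. The main part of each integral is then positive and log-concave. Two difficulties remain. Matrices with hidden structure may have far more extensions than typical ones, and we must show that they do not dominate the count. Also, each of the $N$ factors is needed to relative precision $o(1/N)$.

Several ingredients have antecedents. Comparing a sum of signs with a lazy random walk is an idea of Kahn, Komlós and Szemerédi [9]. Expanding Ising spins around a Gaussian vector with unit variances is familiar from spin glass theory [10]. Our estimates on graph sums are in the spirit of Mingo and Speicher [11].

Section II fixes notation and reduces Theorem 1 to a statement about one column. Section III counts the extensions of a given matrix. Section IV averages this count over the constrained ensemble and completes the proofs. Section V compares the result with exactly solvable cases, and Section VI concludes. Two lemmas are proved in the Appendices.

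## II. Partial Hadamard Matrices and Graph Sums: Some Preliminaries

Throughout, $M$ is a large multiple of $4$ and $k\le M^{1-\varepsilon}$. Constants may depend on $\varepsilon$ and on fixed graphs and truncation orders, but on nothing else. The letter $\kappa$ denotes a small positive constant. A quantity is *negligible* if it is $O(M^{-D})$ for every $D$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, operator and Hilbert–Schmidt norms. We use the scales

$$\gamma=\varepsilon/20,\qquad\lambda=M^{-\gamma},\qquad\tau=M^{-1/2+\gamma},\qquad r=M^{1/2-5\gamma}.$$

A vector is *sparse* if it has at most $M^{1-3\gamma}$ nonzero coordinates. Note that $kM\tau^2\le r^2$ and $k\log M\ll r^2\ll M^{1-3\gamma}$.

### A. Adding one column

Let $\mathcal H_k$ be the set of $M\times k$ sign matrices with orthogonal columns. Put $\alpha=k/M$ and $\rho=\alpha/(1-\alpha)$. We shall prove that

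$$\frac{p_{k+1}}{p_k}=q_k\,(1-\alpha)^{1/2}e^{\rho/2}\,\big[1+O(1/M)\big].\tag{3}$$

This implies Theorem 1. Indeed, the main term of (3) is $2^{2k-1}(2\pi M)^{-k/2}e^{Mf_0(\alpha)+f_1(\alpha)}$, where

$$2f_0=-\alpha-(1-\alpha)\log(1-\alpha),\qquad 2f_1=\log(1-\alpha)+\frac\alpha{1-\alpha}.$$

By the trapezoidal rule, the sum of $Mf_0+f_1$ over $k<N$ is

$$M^2\!\int_0^cf_0+M\Big[\int_0^cf_1-\tfrac12f_0(c)\Big]+O(c)=-N^2\Phi(c)+N\Psi(c)+O(c).$$

For $Y\in\mathcal H_k$, let $V\subset\mathbb R^M$ be the span of the columns and $P=YY^T/M$ the projection onto $V$. Define

$$C=\frac{I-P}{1-\alpha},\qquad\Delta=C-I.$$

The matrix $\Delta$ has zero diagonal. We count extensions with a quadratic weight. For a uniform sign vector $x$ and a symmetric matrix $A$ with $\|A\|\le\lambda$, put

$$R(Y,A)=\mathbb E_x\big[\mathbf 1\{Y^Tx=0\}\,e^{x^TAx/2}\big].$$

Let $z$ be a centered Gaussian vector with covariance $\Theta=2\lambda I-A$. Since $|x|^2=M$, we have $e^{x^TAx/2}=e^{\lambda M}\mathbb E_ze^{i\langle z,x\rangle}$. Let

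$$L=\Big\{\theta\in\tfrac\pi2\mathbb Z^k:\ \sum_i\theta_i\in\pi\mathbb Z\Big\},\qquad\Gamma=YL\subset\pi\mathbb Z^M.$$

Two orthogonal columns differ in $M/2$ places, an even number. Hence the column sums of $Y$ are even and congruent modulo $4$, and the coordinates of a point of $\Gamma$ add up to a multiple of $2\pi$. The function $\prod_j\cos(g_j+z_j)$ is therefore $\Gamma$-periodic in $g$, and Fourier inversion gives

$$R(Y,A)=\frac{e^{\lambda M}}{v_k}\int_{V/\Gamma}\mathbb E_z\prod_{j=1}^M\cos(g_j+z_j)\,dg.\tag{4}$$

Here $v_k=2(\pi/2)^kM^{k/2}$ is the volume of $V/\Gamma$. For $k=0$ we set $v_0=1$ and evaluate the integrand at $0$.

### B. Graph sums

Graphs may have loops and multiple edges. We write $e(H)$ and $v(H)$ for the numbers of edges and vertices, and call $H$ *even* if all its degrees are even. For a symmetric $M\times M$ matrix $T$, put

$$H[T]=\sum_{j_1,\dots,j_{v(H)}=1}^M\ \prod_{\text{edges }ab}T_{j_aj_b},\qquad\omega(T)=\sum_{j,l}T_{jl}^4+\sum_jT_{jj}^2.$$

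**Lemma 1.** *Let $H$ be connected and even.*

*(a) Allow a different matrix on each oriented edge, and a weight $w_a(j_a)$ at each vertex. Let $0<s\le1$. If every matrix has operator norm $O(1)$, rows and columns of norm $O(\sqrt s)$, and entries $O(s)$, then the sum is*

$$O\Big(Ms^{e(H)-v(H)+1}\prod_a\|w_a\|_\infty\Big).$$

*(b) If all degrees are at least $4$ and $\|T\|=O(1)$, then $H[T]=O(\omega(T))$.*

The proof is in Appendix A.

Let $\phi_C$ be the centered Gaussian density with covariance $C$. Expanding $\phi_{I+T}=\exp(\frac12\sum T_{jl}\partial_j\partial_l)\phi_I$ gives the Kibble–Slepian formula [12]. Averaged over signs, it reads

$$\mathbb E_x\frac{\phi_{I+T}(x)}{\phi_I(x)}=\sum_{(n_{jl})}\ \prod_{j\le l}\frac{T_{jl}^{n_{jl}}}{n_{jl}!}\ \prod_j2^{-n_{jj}}\,\mathbb E\,{\rm He}_{\deg j}(x_j).\tag{5}$$

The sum runs over graphs on $\{1,\dots,M\}$ with edge multiplicities $n_{jl}$, and ${\rm He}_d$ is the monic Hermite polynomial. Its mean vanishes for odd $d$ and for $d=2$, and equals $-2$ for $d=4$.

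In the formal logarithm of (5), the coefficient of a monomial does not depend on $M$. It vanishes unless the graph of the monomial is connected and even, with all degrees at least $4$. These properties survive the identification of vertices. By inclusion–exclusion, the logarithm therefore equals $\sum_Hd_HH[T]$, summed over such graphs, with universal constants $d_H$. We use the finite truncation

$$U_K(T)=\sum_{e(H)-v(H)<K}d_H\,H[T].$$

Finally, we recall two facts about a centered Gaussian vector $\xi$ and an even log-concave function $\Lambda\ge0$. Anderson's inequality [13] states that $\mathbb E\Lambda(\xi+b)\le\mathbb E\Lambda(\xi)$. Šidák's inequality [14] states that weighting the law of $\xi$ by $\Lambda$ makes each $|\xi_j|$ stochastically smaller. It holds because $\mathbb E[\Lambda(\xi)\mid\xi_j]$ is a nonincreasing function of $|\xi_j|$.

## III. Fourier Integration and the Number of Extensions

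### A. Resonant columns

The integrand of (4) can be large wherever $V$ passes close to $\pi\mathbb Z^M$. We detect such points with

$$G(a)=e^{-\mathcal E(a)/10},\qquad\mathcal E(a)=\sum_j\sin^2a_j.$$

For a sign matrix $Y'$ with $k'\le M^{1-\varepsilon}$ columns, put

$$Z(Y',u)=\int_{[0,\pi]^{k'}}G(Y'\theta+u)\,d\theta,\qquad h(u)=-\log\frac{Z(Y',u)}{Z(Y',0)}.$$

Integrating only over $[0,1/M]^{k'}$ shows that $Z(Y',0)\ge(eM)^{-k'}=e^{-o(M)}$.

A sign vector $x$ is *resonant* with $Y'$ if $h(\varphi x)<M^\gamma$ for some $\tau\le|\varphi|\le\pi/4$. A matrix is *non-resonant* if none of its columns is resonant with the matrix of the other columns.

**Lemma 2.** *For every such $Y'$, a uniform sign vector is resonant with $Y'$ with probability at most $e^{-\kappa M}$.*

*Proof.* The Fourier coefficients of $G$ are nonnegative, so $h\ge0$. The function $e^{|u|^2/10}Z(Y',u)$ is an integral of log-convex functions, so $\nabla^2h\le I/5$. These two facts imply $|\nabla h|^2\le2h/5$. In particular, $\sqrt h$ is $1$-Lipschitz.

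Fix $\varphi$ and put $y=\sin^2\varphi\le1/2$. The addition formulas and $\cosh t\le e^{t^2/2}$ give

$$\begin{aligned}\mathbb E_xG(g+\varphi x)&=G(g)\prod_je^{-y\cos(2g_j)/10}\cosh\Big(\frac{\sin2\varphi\,\sin2g_j}{20}\Big)\\&\le\exp\Big(-\frac{yM+(1-2.2y)\mathcal E(g)}{10}\Big).\end{aligned}$$

This is at most $G(g)e^{-yM/20}$ if $\mathcal E(g)\le M/5$, and at most $e^{-M/50}$ otherwise. Integration gives $\mathbb E_xe^{-h(\varphi x)}\le e^{-\kappa\varphi^2M}$. Thus, for some constant $\kappa_1>0$, at least half of the cube satisfies $\sqrt{h(\varphi x)}\ge\kappa_1|\varphi|\sqrt M$.

Changing at most $\kappa_1^2M/16$ signs lowers $\sqrt{h(\varphi x)}$ by at most half of this bound. By concentration on the cube [15], all but a fraction $e^{-\kappa M}$ of the sign vectors lie within that Hamming distance of any set of measure $1/2$. These vectors have $\sqrt{h(\varphi x)}\ge\kappa_1M^\gamma/2$. A union bound over a grid of mesh $1/M$ in $\varphi$, together with the Lipschitz property, finishes the proof. ∎

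**Lemma 3.** *Let $Y\in\mathcal H_k$ be non-resonant, and let $\mathcal A\subset V/\Gamma$ have mutual distances greater than $2r$. Then $\sum_{a\in\mathcal A}G(a)\le2$. The sum is negligible if every point of $\mathcal A$ is at distance greater than $2r$ from $0$.*

*Proof.* We first show that all but a negligible fraction of $\int_{V/\Gamma}G$ comes from $|g|\le r$. For $k\le1$ this is immediate.

Let $k\ge2$. Delete the column $y_i$ and form $h$ from the remaining matrix. Under the weight $G(Y\theta)$, the density of $\theta_i$ is proportional to $e^{-h(\theta_iy_i)}$. This function has period $\pi/2$, because a shift of $\theta_i$ by $\pi/2$ is compensated by the same shift of another coordinate. Its integral is at least $\kappa M^{-1/2}$, because $h(u)\le|u|^2$.

By non-resonance, outside a set of negligible relative weight every $\theta_i$ is within $\tau$ of $\frac\pi2\mathbb Z$. Then $|Y\theta-Y\theta_0|\le r$ for some $\theta_0\in\frac\pi2\mathbb Z^k$. If $\theta_0\notin L$, all coordinates of $Y\theta_0$ lie in $\frac\pi2+\pi\mathbb Z$, so $\mathcal E(Y\theta)\ge M-r^2$. These points also have negligible relative weight, which proves the claim.

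Next, $\sin^2(a+g)+\sin^2(a-g)\le2\sin^2a+2\sin^2g$. Hence $G(a+g)+G(a-g)\ge2G(a)G(g)$, and

$$\int_{|g|\le r}G(a+g)\,dg\ge G(a)\int_{|g|\le r}G(g)\,dg.$$

Nonzero points of $\Gamma$ have length at least $\sqrt M$, so the balls of radius $r$ around $\mathcal A$ embed disjointly in $V/\Gamma$. Summing over them proves the lemma. ∎

### B. The dominant cell

We must also allow for directions of $V$ that are correlated with sparse vectors. For each support of size $\lfloor M^{1-3\gamma}\rfloor$, fix a $\frac12$-net of the unit sphere on that support. Their union $\mathcal N$ can be chosen with $\log|\mathcal N|\le2M^{1-3\gamma}\log M$.

Start with $V_0=V$, and let $P_0$ denote the projection onto $V_0$. As long as some $u\in\mathcal N$ has $|P_0u|^2\ge\lambda$, replace $V_0$ by $V_0\cap u^\perp$, using the first such $u$ in a fixed order. Let $m=m(Y)$ be the number of steps. At the end,

$$\dim V_0=k-m,\qquad|P_0u|\le2\sqrt\lambda\,|u|\quad\text{for all sparse }u.\tag{6}$$

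Let $\cos_+$ be the cosine on $[-\pi/2,\pi/2]$, extended by zero. Define

$$I_*(b)=\mathbb E_z\prod_j\cos_+(b_j+z_j),\qquad I(b)=\int_{V_0}I_*(b+g)\,dg.$$

The integrand of (4) is a sum over cells, $\sum_{n\in\mathbb Z^M}\pm I_*(g-\pi n)$, in which $n=0$ has the plus sign. Shifting $z$ and using symmetry gives $I_*(g)\ge e^{-|g|^2/2\lambda}I_*(0)$. Therefore

$$I(0)\ge M^{-k}I_*(0).\tag{7}$$

Put $t=\log^2M$, $J(b)=\{j:|b_j|\ge1.7\}$ and $w(b)=\exp[-0.45|b|^2-t|J(b)|/10]$.

**Lemma 4.** *Let $b_0\in[-\pi/2,\pi/2]^M$.*

*(a) For all $b$, $I_*(b)\le I_*(0)\,w(b)\,e^{-|b|^2/100}$.*

*(b) If $b_0\perp V_0$ and $n\in\mathbb Z^M$ is sparse, then $I(b_0-\pi n)\le I(0)\,w(b_0-\pi n)$.*

*(c) $\sum_nw(b_0-\pi n)\le(1+\eta)e^{-|b_0|^2/10}$, with $\eta$ negligible.*

*Proof.* We prove (b); the same calculation with $V_0=\{0\}$ proves (a). The function $\psi(x)=\cos_+(x)e^{x^2/2}$ is even, log-concave and at most $1$. Let $b=b_0-\pi n$. Completing the square gives

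$$\frac{I(b)}{I(0)}=e^{-\langle b,b-Qb\rangle/2}\ \frac{\mathbb E\prod_j\psi\big((b-Qb)_j+\xi_j\big)}{\mathbb E\prod_j\psi(\xi_j)}.$$

Here $\xi$ is centered Gaussian with a covariance $Q$ satisfying $P_0\le Q\le P_0+3\lambda I$. Since $|\pi n|\le2|b|$, (6) gives $|Qb|=O(\sqrt\lambda\,|b|)$.

Let $\sigma$ be the vector of signs of $b$ on $J=J(b)$, and zero elsewhere. The set $J$ lies in the support of $n$, so $\langle\sigma,Q\sigma\rangle=O(\lambda|J|)$. For $j\in J$ use the bound $\psi(x)\le e^{t(\pi/2-\sigma_jx)}$. Absorb $e^{-t\langle\sigma,\xi\rangle}$ into a shift of $\xi$, and apply Anderson's inequality to the other factors. Since $1.7-\pi/2>1/8$ and $|J|\le|b|^2$, the numerator is at most

$$\exp\big[-t|J|/8+O(t\sqrt\lambda\,|b|^2)+O(t^2\lambda|J|)\big]\ \mathbb E\prod_{j\notin J}\psi(\xi_j).$$

Each $\xi_j$ has variance $O(\lambda)$, so $\mathbb E\psi(\xi_j)\ge1/2$. By Šidák's inequality, restoring the factors in $J$ costs at most $2^{|J|}$. The ratio is therefore at most $\exp[-0.46|b|^2-t|J|/10]$, as required.

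The sum in (c) factorizes over coordinates. For $|a|\le\pi/2$, the integers $n$ with $|a-\pi n|\ge1.7$ contribute $O(e^{-t/10})$. At most two integers remain, and two remain only if $|a|>1.44$. In that case $2e^{-0.45a^2}\le e^{-a^2/10}$. ∎

**Lemma 5.** *If $Y\in\mathcal H_k$ is non-resonant, the integral in (4) is $O(M^mI(0))$. If also $m=0$, it equals $I(0)$ up to a negligible relative error.*

*Proof.* Let $\Omega$ be the set of points of $V$ within distance $r$ of $\pi\mathbb Z^M$. Outside $\Omega$ the absolute value of the integrand is at most $2I_*(0)e^{-r^2/10}$, by Lemma 4. By (7) and $r^2\gg k\log M$, this region is negligible compared with $I(0)$.

Suppose $g,g'\in\Omega$ and $|g-g'|\le40r$. Then $g-g'$ is within $2r$ of a point of $\pi\mathbb Z^M$ of length $O(r)$, and such a point is sparse. By (6),

$$|P_0(g-g')|\le3r.\tag{8}$$

Fix $a\in\Omega$. Consider a translate of $V_0$ that meets $\Omega\cap B(a,4r)$, at a point $a_1$. On this slice, choose $a_0$ within $10r$ of $a_1$ to minimize the distance to $\pi\mathbb Z^M$. By (8), $|a_0-a_1|\le3r$, so the minimum is interior. Let $b_0$ be the difference between $a_0$ and a nearest lattice point. Then $b_0\perp V_0$, $b_0\in[-\pi/2,\pi/2]^M$ and $|b_0|\le r$.

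We integrate the sum of the cells over the part of the slice in $B(a,4r)$, indexing cells from that lattice point. Sparse $n$ contribute at most $(1+\eta)I(0)e^{-|b_0|^2/10}$, by Lemma 4(b,c). For the other $n$, the argument of $I_*$ has squared length at least $M^{1-3\gamma}$. They contribute at most $e^{-r^2}I(0)$, by Lemma 4(a,c) and (7). Since $\mathcal E(a_0)\le|b_0|^2$, the slice contributes at most $2I(0)G(a_0)$.

Let $a^*$ maximize $G$ on $V\cap B(a,7r)$. Integrating over slices, the contribution of $\Omega\cap B(a,4r)$ is at most

$$2(8r)^mI(0)\,G(a^*).\tag{9}$$

Choose a maximal subset of $\Omega/\Gamma$ that contains $0$ and has mutual distances greater than $4r$. The balls of radius $4r$ around its points cover $\Omega/\Gamma$. At most $21^m$ of these points lie within $20r$ of any one of them. Indeed, by (8) their components in the $m$-dimensional space $V\cap V_0^\perp$ are more than $2r$ apart.

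The points can therefore be split into $21^m$ classes, each with mutual distances greater than $20r$. Lemma 3 applies to the points $a^*$ of each class. Summing (9) proves the first assertion.

If $m=0$ there is one class, and Lemma 3 shows that all the balls except the one at $0$ are together negligible. For that ball $b_0=0$, and the estimates above show that the cells $n\ne0$ are negligible. The cell $n=0$ gives $I(0)$, apart from an integral over part of $\{|g|>r\}$. That integral is negligible compared with $I(0)$ by Lemma 4(a) and (7). ∎

### C. Expansion of the main term

Put $s=\alpha+2\lambda$ and $f(x)=\cos_+(x)\exp[x^2/2(1-s)]$. The following lemma is proved in Appendix B.

**Lemma 6.** *Let $\xi$ be centered Gaussian with covariance $\Sigma=s(1-s)I-(1-s)^2T$. Assume $0<\Sigma\le I$ and $\max_j\Sigma_{jj}=O(s)$. Put*

$$\mathcal Z(T)=\big[(1-s)e^s\big]^{M/2}\ \mathbb E\prod_jf(\xi_j).$$

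*For each $D$ and every sufficiently large fixed $K$, $\log\mathcal Z(T)=U_K(T)+O(M^{-D})$.*

**Proposition 1.** *Let $Y\in\mathcal H_k$ be non-resonant and $\|A\|\le\lambda$. Then*

$$R(Y,A)\le q_k\exp\Big[\tfrac12{\rm Tr}(CA)+O\big(\|A\|_2^2+\omega(\Delta)+m\log M+1\big)\Big].\tag{10}$$

*If $m=0$, put $C_A=(I-CA)^{-1}C$. For each $D$ and sufficiently large fixed $K$,*

$$\log\frac{R(Y,A)}{q_k}=-\tfrac12\log\det(I-CA)+U_K(C_A-I)+O(M^{-D}).\tag{11}$$

*Proof.* Let $C^0=(I-P_0)/(1-\alpha)$ and $C^0_A=(I-C^0A)^{-1}C^0$. In $I(0)$, integration over $V_0$ absorbs $P_0z$. The rest of $z$ has as covariance the compression $\Theta_0$ of $\Theta$ to $V_0^\perp$, and $C_A^0=(1-s+\Theta_0)^{-1}$ on that space.

Write $\cos_+(x)=f(x)e^{-x^2/2(1-s)}$ and absorb the Gaussian factors into the measure. The resulting Gaussian has covariance $\Sigma=(1-s)I-(1-s)^2C_A^0$. This equals $1-s$ on $V_0$, and is positive and at most $3\lambda$ on $V_0^\perp$. So Lemma 6 applies. Keeping track of the Gaussian mass gives

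$$\frac{e^{\lambda M}I(0)}{v_k}=q_k\,[2\pi(1-\alpha)]^{-m/2}\det(I-C^0A)^{-1/2}\,\mathcal Z(C_A^0-I).$$

Together with Lemma 5, this proves (11).

For (10), note that $-\log\det(I-C^0A)={\rm Tr}(CA)+O(\|A\|_2^2+m)$. Also $\|C_A^0-C\|_2^2=O(\|A\|_2^2+m)$, so

$$\omega(C_A^0-I)=O\big(\omega(\Delta)+\|A\|_2^2+m\big).$$

Now apply Lemma 1(b) to $U_K$. ∎

We shall also need the correlations of a random extension. For a set of sites $S\subset\{1,\dots,M\}$, write $x_S=\prod_{j\in S}x_j$. An *$S$-graph* has one root of odd degree fixed at each site of $S$. Its other vertices have even degree at least $4$, and every component contains a root. In its graph sum only the non-root vertices are summed.

**Corollary.** *Let $Y\in\mathcal H_k$ be non-resonant with $m=0$, and let $x$ be uniform among its extensions. For $S$ of fixed even size and any $D$,*

$$\mathbb E[x_S\mid Y]=\sum_Jc_J\,J[\Delta]+O(M^{-D}).\tag{12}$$

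*The sum is over finitely many $S$-graphs, and the coefficients do not depend on $M$, $k$ or $Y$. If $|S|=2$, the single edge has coefficient $1$.*

*Proof.* Split $S$ into pairs $\{j_i,l_i\}$, $1\le i\le q$, and take $x^TAx/2=\sum_ia_ix_{j_i}x_{l_i}$. The left side of (12) is the derivative $\partial_{a_1}\cdots\partial_{a_q}$ of $R(Y,A)/R(Y,0)$ at $0$.

We may differentiate the approximation to this ratio given by (11). Indeed, for $|a_i|\le1/M$ both functions have derivatives of order $q+1$ of size $O(M^{q+1})$, by Lemma 1(a) with $s=1$. It suffices to compare finite differences of step $M^{-D-q-1}$, using (11) with a sufficiently high accuracy.

The derivative of $-\frac12\log\det(I-CA)$ in $a_i$ is $(C_A)_{j_il_i}$. The rule $\partial C_A=C_A(\partial A)C_A$ cuts an edge and attaches its two halves to $j_i$ and $l_i$. Substituting $C=I+\Delta$ on the edges at the roots then contracts some of them. Terms that identify two roots vanish, and the others are $S$-graphs. For $q=1$, only the determinant produces a graph with one edge. ∎

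## IV. The Constrained Ensemble

### A. Structured matrices are rare

For $Y\in\mathcal H_k$, let $Y_i$ consist of the first $i$ columns $y_1,\dots,y_i$. Let $P_i$, $C_i$, $\Delta_i$ be the associated matrices. Define the defect

$$d(Y)=\max_{i\le k}\big[\omega(\Delta_i)+m(Y_i)\log M\big].$$

Call $Y$ *good* if every $Y_i$ is non-resonant and $d(Y)\le M^{-\gamma}$. For a good matrix all the $m(Y_i)$ vanish.

**Proposition 2.** *Suppose $q_i/2\le p_{i+1}/p_i\le2q_i$ for all $i<k$, where $p_0=1$. Then a uniform element of $\mathcal H_k$ fails to be good with probability at most $\exp(-M^{1-5\gamma})$.*

*Proof.* We compute with independent uniform columns and divide by $p_k$ at the end.

Suppose that column $l$ is resonant with the other columns of $Y_i$. Drop the orthogonality conditions involving column $l$ and apply Lemma 2. Summing over $l$ and $i$ gives probability at most $k^2e^{-\kappa M}p_{k-1}$. Since $q_i\ge M^{-i}$, this is at most $e^{-\kappa M/2}p_k$.

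From now on all the $Y_i$ are non-resonant. For a deterministic $A$ with $\|A\|\le\lambda$ and $i_0\le k$, put

$$\Xi=\frac12\sum_{i=1}^{i_0}\big[y_i^TAy_i-{\rm Tr}(C_{i-1}A)\big].$$

Integrate the columns from last to first with (10), using the zero matrix in place of $A$ beyond $i_0$. The hypothesis gives $\prod_{i<k}q_i\le2^kp_k$. Markov's inequality then shows that the matrices in $\mathcal H_k$ with non-resonant prefixes, $d(Y)\le d$ and $\Xi\ge\Xi_0$ have total probability at most

$$p_k\exp\big[-\Xi_0+O\big(k(\|A\|_2^2+d+1)\big)\big].\tag{13}$$

Split the remaining matrices into dyadic classes $d/2<d(Y)\le d$, with $M^{-\gamma}\le d\le M^2$. There are two cases.

*Case I: some prefix $Y_{i_0}$ has $m\log M\ge d/4$.* Let $\Pi$ project onto the span of the $m$ vectors of $\mathcal N$ selected for this prefix. Each has a projection of squared length at least $\lambda$ on a subspace of $V$ orthogonal to its predecessors. Gram–Schmidt orthonormalization can only increase these projections. Hence ${\rm Tr}(P_{i_0}\Pi)\ge\lambda m$.

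With $A=\lambda\Pi$ we get $\|A\|_2^2\le m$ and $\Xi\ge\lambda^2mM/4$. For each $m$ there are at most $k|\mathcal N|^m$ choices of $(A,i_0)$. Both $\log|\mathcal N|$ and $k\log M$ are $o(\lambda^2M)$. So (13) gives a total of at most $p_k\exp(-M^{1-3\gamma})$.

*Case II: some prefix has $\omega(\Delta_i)\ge d/4$.* Entries of $P_i$ of size at most $2\tau$ contribute only $O(\tau^2k)=o(d)$ to $\omega(\Delta_i)$. Hence, for some dyadic $t\in[\tau,1]$, at least $\kappa d/(t^4\log M)$ off-diagonal entries have size in $[t,2t)$. A row of a projection contains at most $t^{-2}$ such entries. We can therefore select a matching of $\ell$ of them, with

$$\ell t^2\ge\kappa d/\log M.$$

Let $A$ be symmetric, supported on this matching, with entries $\pm\lambda t$ having the signs of $P_i$. Then $\|A\|\le\lambda$, $\|A\|_2^2=2\lambda^2t^2\ell$ and ${\rm Tr}(AP_i)\ge2\lambda t^2\ell$.

Choose $i_0$ to maximize $|{\rm Tr}(AP_{i_0})|$ over all prefixes, and change the sign of $A$ if necessary. Since ${\rm Tr}A=0$, each term subtracted in $\Xi$ has size at most $2\,{\rm Tr}(AP_{i_0})$. Consequently $\Xi\ge\lambda t^2\ell M/2$.

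For given $t$ and $\ell$ there are at most $k(2M^2)^\ell$ choices. We have $\lambda t^2M\ge M^\gamma\gg\log M$, and $\lambda t^2\ell M\gg k(\|A\|_2^2+d+1)$. Again (13) gives at most $p_k\exp(-M^{1-3\gamma})$.

Summing over the polynomially many values of $d,m,t,\ell$ completes the proof. ∎

### B. Correlations between samples

Now let $Y$ be uniform in $\mathcal H_k$, with $k\ge1$. For a loopless graph $H$ whose vertices are distinct sites, write $\Delta^H=\prod_{jl\in H}\Delta_{jl}$. Let $\nu(H)$ be the mean of this product when the $\Delta_{jl}$, $j<l$, are replaced by independent centered Gaussians of variance $\rho$.

**Lemma 7.** *Assume the conclusion of Proposition 2. Let $H$ be a fixed loopless even graph with $e$ edges. Then $M^{e/2}\,\mathbb E\Delta^H$ equals $\nu(H)+O(1/M)$ if $e$ is even, and is $O(M^{-1/2})$ if $e$ is odd.*

*Proof.* Write $Y=(Y',x)$, let $\Delta'$ correspond to $Y'$, and put $\delta=1/(M-k)=(1+\rho)/M$. For $j\ne l$,

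$$\Delta_{jl}=-\delta\sum_{i=1}^kY_{ji}Y_{li}=(1+\delta)\Delta'_{jl}-\delta x_jx_l.$$

Set $\mu(H)=\mathbb E\Delta^H$ and $\mu'(H)=\mathbb E(\Delta')^H$. For a set $F$ of edges of $H$, let $S$ be its set of vertices of odd degree, and put

$$\langle F\rangle=(1+\delta)^{e-|F|}\,\mathbb E\big[x_S(\Delta')^{H\setminus F}\big].$$

Fix an edge $f$ of $H$. Exchangeability of the columns and direct expansion give, respectively,

$$\mu(H)=-\rho\sum_{F\ni f}(-\delta)^{|F|-1}\langle F\rangle,\tag{14}$$

$$(1+\delta)^e\mu'(H)=\mu(H)-\sum_{F\ne\emptyset}(-\delta)^{|F|}\langle F\rangle.\tag{15}$$

Given $Y'$, the vector $x$ is a uniform extension. The matrix $Y'$ is good outside a negligible event, so we may insert (12) in $\langle F\rangle$.

Sort the resulting sums according to which summed vertices coincide with each other or with vertices of $H$. A pattern with $u$ distinct new sites contributes a constant times $M^u[1+O(1/M)]\,\mu'(H')$, where $H'=(H\setminus F)\cup J$. Here $J$ denotes the $S$-graph after identifications, and patterns with loops vanish. The graph $H'$ is even, and counting degrees gives

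$$e(J)\ge2u+|S|/2.\tag{16}$$

Thus (14) and (15) form a closed recursion, whose branches end at the empty graph. We examine it in two normalizations.

*The recursion may be truncated.* Let ${\rm rk}\,H$ be the number of vertices of $H$ minus the number of components. Exchangeability of the sites, inclusion–exclusion and Lemma 1(a) with $s=1$ show that $\mu(H)$ and $\mu'(H)$ are $O(M^{-{\rm rk}\,H})$.

An even graph has no bridge, and every new site is connected to a root. Hence

$${\rm rk}\,H'\ge{\rm rk}\,H-(|F|-1)+u.$$

Normalize each moment by $M^{{\rm rk}}$. Every coefficient in (14) is then $O(\rho)$, and every coefficient in the sum in (15) is $O(\delta)=O(\rho)$. The remaining term of (15) leads to an application of (14). After $2L$ substitutions, the unfinished terms therefore total $O(\rho^L)$.

This is smaller than any prescribed power of $1/M$ if $L$ is a large constant. The same holds for the errors from (12), provided that at each of the finitely many substitutions we take $D$ sufficiently large compared with the rank of the current graph.

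*The finished terms.* Now normalize each moment by $M^{e/2}$ instead. By (16), a coefficient in (14) carries the power of $M$ with exponent

$$1-\frac{|F|}2+u-\frac{e(J)}2\le1-\frac{|F|}2-\frac{|S|}4\le0.$$

In the sum in (15) the exponent is smaller by one. Each finished term is thus $M^{-a/2}$ times a polynomial in $\rho$, up to a factor $1+O(1/M)$, where $a\ge0$ is an integer. The unnormalized recursion contains only integer powers of $M$, so $a\equiv e\pmod2$. This proves the assertion for odd $e$.

For even $e$, up to $O(1/M)$ we may keep only the coefficients of exponent zero. Then (15) identifies $\mu'$ with $\mu$, and three kinds of terms survive in (14):

- $F=\{f\}$, and $J$ is the single edge $f$.
- $F$ consists of $f$ and an edge parallel to it.
- $F=\{f\}$, and $J$ has two roots of degree one and $u\ge1$ new sites of degree four.

Let $n_f$ be the multiplicity of $f$. The reduced recursion for the normalized moments is

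$$\hat\mu(H)=-\rho\,\hat\mu(H)+\rho(1+\rho)(n_f-1)\,\hat\mu(H-2f)-\rho\sum_Jc_J\,\hat\mu(H-f+J).$$

The Gaussian moments satisfy it exactly. Indeed, $\nu(H)=\rho(n_f-1)\nu(H-2f)$. Each graph in the last sum has a simple edge from a root to a new site, so its Gaussian moment is zero. The finished terms of the reduced recursion therefore add up to $\nu(H)+O(\rho^L)$. ∎

### C. Completion of the proofs

We prove (3) by induction on $k$, starting from $p_1/p_0=q_0=1$. For large $M$, (3) at the earlier indices implies the hypothesis of Proposition 2. The constants below depend on those indices only through that proposition, so they are uniform in $k$.

We have $p_{k+1}/p_k=\mathbb E\,R(Y,0)$, with $Y$ uniform in $\mathcal H_k$. Since $R(Y,0)\le1$ and $q_k\ge M^{-k}$, the matrices that are not good contribute a negligible multiple of $q_k$. For good $Y$ and large fixed $K$, (11) and Lemma 1(b) give

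$$R(Y,0)=q_k\,e^{U_K(\Delta)}\,[1+O(1/M)],\qquad U_K(\Delta)=O(M^{-\gamma}).\tag{17}$$

Take $K\ge1/\gamma$. We may replace the exponential by its Taylor polynomial of degree $K$, with error $O(1/M)$. This polynomial is always $M^{O(1)}$, so we may average it over all of $\mathcal H_k$.

The polynomial is a finite combination, with constant coefficients, of sums of $\Delta^H$ over distinct sites. Each $H$ is even with degrees at least $4$, so $e(H)\ge2v(H)$. By Lemma 7, all graphs with $e(H)\ge2v(H)+1$ contribute $O(1/M)$.

The remaining graphs are $4$-regular, and each of their sums has mean $\nu(H)+O(1/M)$. Those with $v(H)\ge K$ contribute $O(\rho^K+1/M)=O(1/M)$. Those with $v(H)<K$ have the same coefficient as in (5), since neither truncation affects them.

The moment $\nu(H)$ vanishes unless all multiplicities are even. A $4$-regular graph with this property is a disjoint union of doubled cycles, where a doubled cycle of length two is a quadruple edge. In (5), the doubled cycles of length $\ell\ge3$ have total limiting weight

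$$\frac1{2\ell}\Big(\frac\rho2\Big)^\ell(-2)^\ell=\frac{(-\rho)^\ell}{2\ell}.$$

The quadruple edges have weight $\frac12\cdot\frac{3\rho^2}{4!}\cdot(-2)^2=\rho^2/4$, which is the same expression at $\ell=2$. Summing over disjoint unions, we obtain

$$\frac{p_{k+1}}{p_kq_k}=\exp\Big[\sum_{\ell\ge2}\frac{(-\rho)^\ell}{2\ell}\Big]+O(1/M)=\frac{e^{\rho/2}}{\sqrt{1+\rho}}+O(1/M).$$

Since $1+\rho=(1-\alpha)^{-1}$, this is (3). The induction is complete, and Theorem 1 follows as in Section II A. Theorem 2 follows from Proposition 2 and (17). ∎

## V. Comparison with Exact Results

For $k=1,2,3$ the number of extensions does not depend on $Y$. It equals, respectively,

$$\binom M{M/2},\qquad\binom{M/2}{M/4}^2,\qquad\sum_a\binom{M/4}a^4.$$

In all three cases Stirling's formula gives

$$\log\frac{p_{k+1}/p_k}{2^{2k-1}(2\pi M)^{-k/2}}=-\frac{k^2}{4M}-\frac{k^3-3k^2+2k}{12M^2}+O(M^{-3}).$$

The main term of (3) gives $-k^2/4M-(k^3-3k^2)/12M^2$. It thus reproduces every displayed term except $-k/6M^2=-\alpha/6M$, which belongs to the error.

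The formula is already useful at small sizes. For $N=4$ and $M=16$ the exact probability is $4.055\times10^{-4}$. The main term of (2) gives $4.159\times10^{-4}$, while (1) gives $5.039\times10^{-4}$.

## VI. Conclusions

For binary data, the event that no eigenvalue exceeds the mean is the event that the data form a partial Hadamard matrix. We have found its probability, with relative error $O(N/M)$, when $4\mid M$ and $N\le M^{1-\varepsilon}$. Its logarithm is asymptotic to $-\frac14N^2\log M$ for large $N$, in contrast with the order $N^2$ found for Gaussian data in [1].

Two questions are left open. The first is whether (2) persists down to $M$ of order $N\log N$, below which it must fail. Our expansions are truncated at an order depending on $\varepsilon$ and do not reach that scale. The second is the probability that $\lambda_{\max}$ stays below a barrier strictly above the mean. That problem requires Gram matrices other than $MI$, and would connect the present count with the constrained Coulomb gas.

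## Appendix A: Proof of Lemma 1

We use the theorem of Tutte and Nash-Williams [16]. A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $2(p-1)$ crossing edges.

For (b) we prove a more general statement, in which each edge carries its own matrix $T'$, not necessarily symmetric, with $\|T'\|=O(1)$ and $\omega(T')=O(\omega)$. Here $\omega=\omega(T)$. Both parts are proved by induction on the number of vertices. Every edge cut of an even graph has even size.

*Suppose $H$ has no cut of size two.* Every nontrivial cut then has at least four edges, so there are two edge-disjoint spanning trees.

For (a), bound the other $e-2(v-1)$ edges by $O(s)$ and apply the Cauchy–Schwarz inequality to the two trees. A tree with squared entries sums to $O(Ms^{v-1})$, by removing leaves one at a time. This gives the claim.

For (b), we have $e\ge2v$, so each tree can be given an extra edge of its own. Bound the other edges by $O(1)$ and apply Cauchy–Schwarz. Each factor is a connected graph with one cycle and squared entries. Removing leaves reduces it to the trace of a product of entrywise squares around the cycle. These entrywise squares have operator norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt\omega)$. A cycle of length at least two therefore gives $O(\omega)$. A loop gives $\sum_j(T'_{jj})^2=O(\omega)$.

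*Suppose $H$ has a cut of size two.* Choose a minimal vertex set $B$ with two boundary edges. Let it have $v_B$ vertices and $e_B$ internal edges. Every nonempty proper subset of $B$ has at least four boundary edges. So a partition of $B$ into $p\ge2$ parts has at least $2p-1$ internal crossing edges, and $B$ has two edge-disjoint spanning trees.

Summing over $B$, with the indices at the two boundary edges fixed, defines a matrix $T_B$. To bound $\langle u,T_Bu'\rangle$, group $u$ with one tree and $u'$ with the other. Cauchy–Schwarz gives

$$\|T_B\|=O\Big(s^{e_B-v_B+1}\prod_{a\in B}\|w_a\|_\infty\Big).$$

Replace $B$ and its boundary edges $T_1,T_2$ by one edge carrying $T_1T_BT_2$. After division by $\|T_B\|$, this matrix satisfies the hypotheses of (a). The new graph is connected and even, and $e-v+1$ has decreased by $e_B-v_B+1$. This proves (a).

In case (b), $\|T_B\|=O(1)$, and $e_B\ge2v_B-1$ provides one spare edge. To bound $\sum_{jl}(T_B)_{jl}Z_{jl}$ with $\|Z\|_2=1$, group $Z$ with one tree and the spare edge with the other. The two sums of squares are $O(1)$ and $O(\omega)$. Hence $\|T_B\|_2^2=O(\omega)$, and so $\omega(T_1T_BT_2)=O(\omega)$. The remaining vertices keep their degrees, and the induction applies. ∎

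## Appendix B: Proof of Lemma 6

Let $u$ be the Taylor polynomial of $\log f$ of degree $2K$:

$$u(x)=\frac{s\,x^2}{2(1-s)}-\frac{x^4}{12}-\cdots.$$

All coefficients after the first are negative. For $0\le t\le1$, let $\langle\cdot\rangle_t$ denote expectation under the law of $\xi$ weighted by $\exp[t\sum_ju(\xi_j)]$. This law is a Gaussian with covariance at most $2\Sigma$, multiplied by an even log-concave function. By Šidák's inequality and a union bound, for each fixed $p$,

$$\langle\|\xi\|_\infty^p\rangle_t=O(s^{p/3}).\tag{18}$$

Since $1-O(x^{2K})\le f(x)e^{-u(x)}\le1$, replacing $f$ by $e^u$ changes $\log\mathcal Z$ by $O(Ms^{2K/3})$. Furthermore,

$$\log\mathbb E\,e^{\sum_ju(\xi_j)}=\int_0^1\sum_j\langle u(\xi_j)\rangle_t\,dt.$$

We expand the right side by repeated Gaussian integration by parts:

$$\langle\xi_jF\rangle_t=\sum_l\Sigma_{jl}\big\langle\partial_lF+t\,u'(\xi_l)F\big\rangle_t.$$

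Each term is a connected graph with $\Sigma$ on its edges and with *legs* representing the remaining factors $\xi_j$. A step joins one leg either to another leg or to a new vertex. Counting legs, every degree is even.

We use a leg at the vertex reached by the last edge whenever that vertex has an odd number of legs. Otherwise we use any leg. With this rule, at most two vertices have an odd number of legs at any time.

Give a vertex of degree two the order $1$, and a vertex of degree $2p\ge4$ the order $p-1$. Stop expanding a term when it has no legs or its total order is at least $K$. The procedure terminates, because every step increases the order or removes two legs.

The hypotheses imply that $\Sigma$, and hence $T$, satisfy the conditions of Lemma 1(a). Consider a term with $q$ vertices of degree two and $\ell$ legs. Its coefficient is $O(s^q)$ and its order is $q+e-v+\ell/2$. If two vertices have an odd number of legs, join them by an edge carrying the all-ones matrix. This matrix is $M/s$ times one allowed in Lemma 1(a). That lemma and (18) bound the term by

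$$O\big(M^2s^{\,q+e-v+1+\ell/3}\big).$$

For order at least $K$ this is $O(M^2s^{2K/3})$. Up to this error, $\log\mathcal Z$ therefore equals $\frac M2[\log(1-s)+s]$ plus the terms of order less than $K$ in the formal Wick expansion of $\log\mathbb E\prod_jf(\xi_j)$.

It remains to identify these terms. Substitute $\Sigma=s(1-s)I-(1-s)^2T$, and assign to $s^aH[T]$ the order $a+e(H)-v(H)$. An identity edge supplies a factor $s$, and either contracts an edge or deletes a loop. So the substitution never lowers the order. By Lemma 1(a), the resulting terms of order at least $K$ total $O(Ms^K)$. The terms of lower order are those of the full formal series in $s$ and $T$.

That series can be computed with $M$ fixed, $s$ and $T$ small, and $\cos$ in place of $\cos_+$. When $\Sigma>0$, the matrix $(I+T)^{-1}-(1-s)I$ is positive. Let $z$ be centered Gaussian with this covariance. Using $|x|^2=M$, we find

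$$\begin{aligned}\mathbb E_x\frac{\phi_{I+T}(x)}{\phi_I(x)}&=\frac{e^{sM/2}}{\sqrt{\det(I+T)}}\ \mathbb E\prod_j\cos z_j\\&=\big[(1-s)e^s\big]^{M/2}\ \mathbb E\prod_j\cos(\xi_j)\,e^{\xi_j^2/2(1-s)}.\end{aligned}$$

The formal series of $\log\mathcal Z$ is thus independent of $s$ and equals $\sum_Hd_HH[T]$. Graph sums of non-isomorphic connected graphs are linearly independent for large $M$, so this identity holds graph by graph. The terms of order less than $K$ are exactly $U_K(T)$. Since $s=O(M^{-\gamma})$, the lemma follows on taking $K$ large. ∎
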